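# Weighted centers and concave utilities in time that depends only on the constraint matrix and the relative accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

The layered interior point method of Vavasis and Ye drives all the products $x_is_i$ to zero together. We show that each product can instead be stopped at a target of its own. If the primal and dual are strictly feasible, then for any $w\ge0$ a feasible pair with $|x_is_i-w_i|\le\epsilon w_i$ can be found in a number of real arithmetic operations polynomial in $n$, $\log\bar\chi_A$ and $\log(1/\epsilon)$, and independent of $b$, $c$ and $w$. The result extends to separable concave utilities whose slopes decrease to zero, given oracles for each slope and its inverse. It fails for general concave functions.

## 1 Introduction

Let $A$ be a real $m\times n$ matrix of rank $m$, with $n\ge2$. We work with the linear programs

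$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0, \tag{1}$$

and

$$\text{maximize } b^Ty\quad\text{subject to } s=c-A^Ty\ge0. \tag{2}$$

Both are assumed throughout to be strictly feasible. We write $z=(x,s)$ for a feasible pair, $z_i=(x_i,s_i)$, $X=\mathrm{diag}(x)$, and $e$ for the all-ones vector.

The central path consists of the feasible pairs with $Xs=\mu e$. The layered interior point (LIP) algorithm [13] follows it to $\mu=0$ in a number of steps polynomial in $n$ and $\log\bar\chi_A$, where $\bar\chi_A=\max\|A_B^{-1}A\|$ over all bases $B$. In simplifying the analysis, Vavasis and Ye [14] show that a step focused on one layer satisfies the Newton equation of that layer. They deduce that a layer is never stationary in both the primal and the dual, while a long step leaves it nearly stationary in one of the two.

This suggests a question. Must all the variables share one value of $\mu$, or can each be stopped where we please, at a cost still governed by $A$? The simplest form of the question is the system

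$$x_is_i=w_i\quad(i=1,\dots,n),\qquad (x,s)\text{ feasible}, \tag{3}$$

for a given $w\ge0$. Its solutions are the *weighted centers*. They include Fisher market equilibria [16] and proportionally fair allocations [10]. They are irrational in general, so we fix $0<\epsilon\le1$ and ask for a feasible pair with

$$|x_is_i-w_i|\le\epsilon w_i\quad(i=1,\dots,n). \tag{4}$$

This is a backward error guarantee. The pair is an exact center for weights with relative error at most $\epsilon$, and it is exactly complementary where $w_i=0$. We do not claim that it is close to a solution of (3).

The general bounds known to us depend on $w$. For $w>0$, the methods of [2, 9] take $O(\sqrt n\log(\max w_i/\min w_i))$ Newton steps from the central path. The method of [16] permits zero weights but measures the error absolutely. Exact strongly polynomial algorithms exist for special structures, such as linear Fisher markets [11] and certain convex flow problems [15].

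In Section 3 we reach (4) from a centered pair with $\mu\ge\max w_i$ in

$$O\big(n^{2.5}\log(n\bar\chi_A)+n^{1.5}\log(1/\epsilon)\big)$$

iterations. For fixed $\epsilon$ this does not exceed the bound of [4] for linear programming itself.

In Section 4 we replace each hyperbola $x_is_i=w_i$ by an arbitrary nonincreasing curve asymptotic to the two axes, given by oracles. We again obtain a polynomial bound, independent of $b$, $c$ and the curves. The general algorithms for separable convex programming [3, 8] depend on the magnitude of the data, and Hochbaum [7] showed that such dependence is unavoidable for absolute accuracy.

As in [13], we count arithmetic operations and comparisons on real numbers.

## 2 Three facts about path following

Any two feasible pairs satisfy $(x-x')^T(s-s')=0$, that is,

$$x^Ts'+s^Tx'=x^Ts+x'^Ts'. \tag{5}$$

An *elementary vector* is a nonzero vector of minimal support in the null space of $A$. Every null vector is a sum of at most $n$ elementary vectors that agree with it in sign. Let $\kappa\ge1$ be the largest ratio between the magnitudes of two nonzero entries of an elementary vector. Then $\log(n\kappa)=\Theta(\log(n\bar\chi_A))$ by [4].

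Repeating a column, negating a column, or adding an upper bound with its slack variable does not change $\kappa$. We call a linear program whose matrix arises in this way an *LP over $A$*. It can be solved, or found infeasible, in time polynomial in its dimensions and $\log\bar\chi_A$ [6, 13].

The first fact is the standard analysis of Newton's method for weighted centers [2, 9, 16]. Fix $u\ge0$. For $t>0$ put $v_i(t)=\max(u_i,t)$ and

$$\eta(z,t)^2=\sum_i\frac{(x_is_i-v_i(t))^2}{t\,v_i(t)}.$$

**Lemma 1** *If $\eta(z,t)\le0.4$, one Newton step gives a strictly feasible pair with $\eta\le1/7$ and duality gap $e^Tv(t)$. If $\eta(z,t)\le1/7$ and $|t'/t-1|\le1/(8\sqrt n)$, then $\eta(z,t')\le0.4$.*

**Proof.** Since $v_i\ge t$, we have $x_is_i\ge(1-\eta)v_i$. The Newton step satisfies $s_i\delta x_i+x_i\delta s_i=v_i-x_is_i$ and $\delta x^T\delta s=0$. Hence

$$\sum_i|\delta x_i\delta s_i|\le\frac12\sum_i\frac{(v_i-x_is_i)^2}{x_is_i}\le\frac{\eta^2t}{2(1-\eta)}\le\frac t7 .$$

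After a fraction $a\in[0,1]$ of the step, the $i$th product is $(1-a)x_is_i+av_i+a^2\delta x_i\delta s_i$, which is positive. Taking $a=1$ gives the first claim.

For the second claim, $|v_i(t')-v_i(t)|\le t/(8\sqrt n)$ and $t'v_i(t')\ge(7/8)^2\,tv_i(t)$. Thus $\eta(z,t')\le\frac87(\frac17+\frac18)<0.4$. ∎

We can therefore move from $t$ to any $t'>0$ in $O(1+\sqrt n\,|\log(t'/t)|)$ Newton steps. Call a feasible pair *centered at $\mu$* if $x^Ts=n\mu$ and $\|Xs-\mu e\|\le\mu/7$.

**Corollary 1** *For any $\mu>0$, a pair centered at $\mu$ can be found by solving $2n+1$ LPs over $A$ with $O(n)$ variables and taking $O(\sqrt n\log n)$ Newton steps.*

**Proof.** Find an optimal pair $(x^*,s^*)$. For each $i$, maximize $x_i$ over the primal feasible points with $s_j^*x_j\le n\mu$ for all $j$. This set is bounded because (2) is strictly feasible. Let $x$ be the average of the $n$ maximizers, and construct $s$ symmetrically.

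By (5), the central path point $(x(\mu),s(\mu))$ obeys the added bounds. So $x\ge x(\mu)/n$ and $s\ge s(\mu)/n$. Also by (5), $x^Ts\le2n^2\mu$. The products $u_i=x_is_i$ therefore lie in $[\mu/n^2,2n^2\mu]$. Use Lemma 1 to move $t$ from $\min u_i$ to $\max u_i$, and then, with $u=0$, to $\mu$. ∎

The second fact concerns long steps. We use the subspace version of the LIP algorithm due to Allamigeon, Dadush, Loho, Natura and Végh, whose bound applies to any portion of the path. Let $M_i(\gamma)$ be the maximum of $x_i$ over the primal feasible points whose objective value is within $\gamma$ of the optimum. This function is concave and nonnegative, so $M_i(a\gamma)\le aM_i(\gamma)$ for $a\ge1$.

**Lemma 2** *(The algorithm and Theorem 1.4 of [1], with $\beta=1/6$) Started from a pair centered at $\mu_0$, the algorithm traces a polygonal path of feasible pairs that ends at an optimal pair. An iteration adds at most two segments and costs a number of operations polynomial in $n$. Along the path $\mu=x^Ts/n$ is nonincreasing and*

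$$\|Xs-\mu e\|\le\mu/3. \tag{6}$$

*Let $0\le\mu_1<\mu_0$ and $Q\ge1$. Suppose that, for each $i$, a continuous piecewise linear function with $\nu_i$ pieces lies between $M_i/Q$ and $M_i$ on $[n\mu_1,n\mu_0]$. Then the path reaches $\mu_1$ within $O(\sqrt n\log(nQ)\sum_i\nu_i)$ iterations.*

A *run from $\mu_0$ to $\mu_1$* follows this path until $\mu=\mu_1$. If $\mu_1>0$, it ends with one Newton step, which gives a pair centered at $\mu_1$.

The third fact is the counterpart, for an arbitrary segment, of Case III in [14]. It is a form of the polarization property in [1].

**Lemma 3** *On each segment of this path and for each $i$, at least one of $x_i$ and $s_i$ stays positive and varies by a factor of at most 7.*

**Proof.** Let the segment lead from $z^0$ to $z^1$, and put $p=x_i^1/x_i^0$ and $q=s_i^1/s_i^0$. The duality gap is affine on the segment. Comparing (6) at $z^0$ and at $tz^0+(1-t)z^1$ gives

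$$t/2\le\big(t+(1-t)p\big)\big(t+(1-t)q\big)\le2 .$$

With $t=1/2$ we get $\max(p,q)\le7$. With $t=1/8$ we get $\max(p,q)\ge1/7$. ∎

## 3 Arbitrary weights can be reached

The idea is as follows. Once $\mu$ is well below $w_i$, we move the origin of the $(x_i,s_i)$-plane to a point just below $z_i$. The iterate becomes centered for a new linear program with the same matrix, and (5) keeps $z_i$ near the new origin from then on.

Let $\lambda=20n/\epsilon$. Sort the positive weights in decreasing order, and cut the list wherever two neighbors have ratio greater than $\lambda^2$. This gives groups $I_1,\dots,I_q$. Define

$$\theta_k=\max_{i\in I_k}w_i,\qquad \mu_k=\lambda^{-2}\min_{i\in I_k}w_i,\qquad\theta_{q+1}=0 .$$

Then

$$\theta_{k+1}<\mu_k<\theta_k\le\lambda^{2|I_k|}\mu_k. \tag{7}$$

Let $\mathrm{LP}_1$ be the problem (1), (2), and start from a pair centered at $\mu_0\ge\theta_1$. For $k=1,\dots,q$ we perform three steps.

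**Step 1.** Make a run on $\mathrm{LP}_k$ from $\mu_{k-1}$ to $\theta_k$.

**Step 2.** Let $u_i=w_i$ on $I_k$ and $u_i=0$ elsewhere. Use Lemma 1 to move $t$ from $\theta_k$ to $\mu_k$. Call the result $(x,s)$.

**Step 3.** Define $\tilde z$ to agree with $z$ outside $I_k$, and put

$$\tilde x_i=x_i/\lambda,\qquad\tilde s_i=\mu_k/\tilde x_i\qquad(i\in I_k).$$

Obtain $\mathrm{LP}_{k+1}$ by subtracting $A(x-\tilde x)$ from the right-hand side and $s-\tilde s$ from the cost vector. The pair $\tilde z$ is strictly feasible for it, with $\|\tilde X\tilde s-\mu_ke\|\le\mu_k/7$. Take one Newton step to center it at $\mu_k$.

Finally, make a run on $\mathrm{LP}_{q+1}$ from $\mu_q$ to $0$. Add all the shifts $z-\tilde z$ to the resulting optimal pair, and output the sum.

**Lemma 4** *Let $z'$ be feasible for $\mathrm{LP}_{k+1}$, with all products at most $2\mu_k$. Then $z'+z-\tilde z$ is feasible for $\mathrm{LP}_k$, is at least $z'$, and agrees with $z'$ outside $I_k$. It satisfies (4) on $I_k$, and all its products are at most $2\theta_k$.*

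**Proof.** Let $i\in I_k$. At the end of Step 2,

$$|x_is_i-w_i|\le\sqrt{\mu_kw_i}/7\le w_i/(7\lambda).$$

Hence $\tilde s_i\le w_i/(\lambda x_i)\le7s_i/(6\lambda)$. So the shift is nonnegative, and feasibility follows.

By (5), $\tilde s^Tx'+\tilde x^Ts'\le4n\mu_k$. Since $\tilde x_i\tilde s_i=\mu_k$, we have $0\le z_i'\le4n\tilde z_i$. Thus

$$|x_i'-\tilde x_i|\le\epsilon x_i/5,\qquad|s_i'-\tilde s_i|\le\epsilon s_i/4 .$$

The three relative errors $\epsilon/140$, $\epsilon/5$ and $\epsilon/4$ compound to less than $\epsilon$. This proves (4) on $I_k$, and the last claim follows. ∎

Since $\theta_k\le\mu_{k-1}$, the lemma can be applied repeatedly. It carries any point of the run on $\mathrm{LP}_l$ back to each $\mathrm{LP}_k$ with $k<l$, where its duality gap is at most $2n\theta_k$.

Next we show that the $q+1$ runs together obey the same bound as a single run. The description of $M_i$ by elementary vectors follows [5]. Here we base that description at the final output, which lets all the runs share one set of levels.

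**Lemma 5** *The runs take $O(n^{2.5}\log(n\kappa))$ iterations in total.*

**Proof.** Let $\hat x^k$ be the final primal point carried back to $\mathrm{LP}_k$. It is within $2n\theta_k$ of optimal. Each coordinate is shifted at most once, so the entries of all the vectors $\hat x^k$ form a set $\mathcal L$ of at most $2n$ numbers.

Fix $i$ and $k$, and let $s^*$ be dual optimal for $\mathrm{LP}_k$. A primal feasible $x$ then exceeds the optimal value by $s^{*T}x$. For an elementary vector $h$ with $h_i=1$, define

$$\ell(h)=\min\{\hat x_j^k:h_j<0\},\qquad\pi(h)=\sum_{j:\,h_j>0}s_j^*h_j .$$

Let

$$F(\gamma)=\max\Big(\hat x_i^k,\ \max_h\min\big(\ell(h),\gamma/\pi(h)\big)\Big).$$

An empty minimum and a quotient by zero are read as $\infty$. Both cannot occur for the same $h$, because the optimal face is bounded. With $g=3n\kappa$, we claim that

$$F(\gamma)/g\le M_i(\gamma)\le gF(\gamma)\qquad(\gamma\ge n\theta_k). \tag{8}$$

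For the left inequality, take $a=\min(\ell(h),\gamma/\pi(h))/\kappa$. The points $\hat x^k$ and $\hat x^k+ah$ are feasible and within $3\gamma$ of optimal. So $F(\gamma)/\kappa\le M_i(3\gamma)\le3M_i(\gamma)$.

For the right inequality, let $x$ attain $M_i(\gamma)$, and decompose $x-\hat x^k$ into elementary vectors that agree with it in sign. Write a term with positive $i$th entry as $ah$, where $h_i=1$. Its negative entries are bounded in magnitude by $\hat x^k$, so $a\le\kappa\ell(h)$. Its positive entries are bounded by $x$, so $a\pi(h)\le\gamma$. Thus $x_i\le(n+1)\kappa F(\gamma)$, which proves (8).

Now choose a subset $\mathcal L'$ of the positive elements of $\mathcal L$ greedily from below, with consecutive ratios at least $g$. In the definition of $F$, round each positive finite $\ell(h)$ down to $\mathcal L'$, and do the same with $\hat x_i^k$. Call the result $F_k$. Each rounding loses a factor less than $g$, so

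$$F_k/g\le M_i\le g^2F_k. \tag{9}$$

We may therefore use $F_k/g$ in Lemma 2, with $Q=g^3$. The function $F_k$ is continuous and nondecreasing. Its pieces alternate between multiples of $\gamma$ and constants from $\mathcal L'$.

It remains to count the constant pieces over all $k$. Write $M_i^k$ for the function $M_i$ of $\mathrm{LP}_k$. Let $l>k$, and let $z'$ be the start of the run on $\mathrm{LP}_l$. Every $x$ within $n\mu_{l-1}$ of optimal for $\mathrm{LP}_l$ has $s'^Tx\le2n\mu_{l-1}$. Combining this with Lemma 4 gives

$$M_i^l(n\mu_{l-1})\le3nx_i'\le3nM_i^k(2n\theta_k)\le6nM_i^k(n\theta_k).$$

By (9), the largest value of $F_l$ during run $l$ is at most $g^5$ times the smallest value of $F_k$ during run $k$. Hence at most six of the constants used in run $k$ are ever used again. The total number of constant pieces is at most $2n+6(q+1)$.

So each index $i$ contributes $O(n)$ pieces over all the runs, and Lemma 2 gives the result. ∎

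**Theorem 1** *Let $w\ge0$ and $0<\epsilon\le1$. From a pair centered at $\mu_0\ge\max w_i$, the algorithm computes a feasible pair satisfying (4) in*

$$O\big(n^{2.5}\log(n\bar\chi_A)+n^{1.5}\log(1/\epsilon)\big)$$

*iterations. If (1) and (2) are strictly feasible but no starting pair is given, the total number of operations is polynomial in $n$, $\log\bar\chi_A$ and $\log(1/\epsilon)$.*

**Proof.** Apply Lemma 4 to the optimal pair of $\mathrm{LP}_{q+1}$, for $k=q,\dots,1$. This gives (4) on every group. The indices with $w_i=0$ are never shifted, so they remain complementary.

By (7), Step 2 takes $O(\sqrt n\,|I_k|\log\lambda)$ Newton steps, for a total of $O(n^{1.5}\log(n/\epsilon))$. Lemma 5 accounts for the runs, and Corollary 1 supplies a starting pair. ∎

Rescaling a column of $A$ only multiplies the corresponding $M_i$ by a constant. So the iteration bound also holds with $\bar\chi_A$ replaced by its infimum over all column scalings.

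**Corollary 2** *If (1) and (2) are strictly feasible, (4) can be achieved by solving $O(n^2)$ LPs over $A$ with $O(n)$ variables and taking $O(n^{1.5}\log(n/\epsilon))$ Newton steps.*

**Proof.** Replace Step 1 by Corollary 1, and replace the last run by solving $\mathrm{LP}_{q+1}$. Lemma 4 is unaffected. ∎

This reduction involves no condition number. Any strongly polynomial algorithm for linear programming thus gives a bound polynomial in $n$ and $\log(1/\epsilon)$ alone. One is announced in [17]; we do not rely on it.

For matrices with entries $0$ and $\pm1$, where $\log\bar\chi_A=O(n\log n)$, Theorem 1 already gives such a bound. This covers proportional fairness [10] on any network, with arbitrary positive capacities and budgets.

## 4 A curve for every variable

**Definition.** A *utility* is a concave function $U$ on $(0,\infty)$ whose left derivative $\varphi(x)$ tends to $0$ as $x\to\infty$. It is extended to $0$ by its limit. Its *region* is

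$$R=\{(x,s):x>0,\ 0<s\le\varphi(x)\}.$$

For $s>0$, let $\psi(s)$ be the largest $x$ with $(x,s)\in R$, or $0$ if there is none. A nonnegative point is *covered* if some point of $R$ is strictly larger in both coordinates. The *curve* $\Gamma$ consists of the uncovered points that lie in $R$ or on the nonnegative half-axes.

The curve is the graph of the superdifferential of $U$. For $U=w\log x$ it is the hyperbola $xs=w$, and for $U=0$ it is the pair of half-axes. The regions are exactly the relatively closed, downward closed subsets of the open quadrant for which $\varphi$ and $\psi$ are finite. We will often specify a utility by its region.

Given utilities $U_1,\dots,U_n$, consider the problem

$$\text{minimize } c^Tx-\sum_iU_i(x_i)\quad\text{subject to } Ax=b,\ x\ge0. \tag{10}$$

A *solution* is a feasible pair of (1), (2) with $z_i\in\Gamma_i$ for all $i$. By strict feasibility and Fenchel duality [12, Section 31], the solutions form a nonempty closed convex set, namely the product of the primal and dual optimal sets. We access the utilities only through oracles for $\varphi_i$ and $\psi_i$.

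A *staircase* is a region that is a finite union of rectangles $(0,p_k]\times(0,q_k]$, where $p_1<\dots<p_r$ and $q_1>\dots>q_r$. If $R_j$ is a staircase, we can *linearize* the index $j$. We keep column $j$ with zero utility, and we add $r$ copies of it with costs $c_j-q_k$ and upper bounds $p_k-p_{k-1}$, where $p_0=0$.

Counting slacks, this adds $2r$ variables. It preserves $\kappa$ and strict feasibility. Summing the copies turns a solution of the new problem into a solution of the old one.

We first round the curves. Let $\rho=1+\epsilon/3$. A *grid* is a maximal subset of $(0,\infty)$ in which distinct elements have ratio at least $\rho$. Consecutive elements then have ratio less than $\rho^2\le1+\epsilon$. Write $\lfloor\cdot\rfloor$ and $\lceil\cdot\rceil$ for rounding to the grid, with $\lfloor0\rfloor=0$. Define

$$\bar R=\{(x,s)>0:(\lceil x\rceil,\lceil s\rceil)\in R\}.$$

This is a region, with oracles $\lfloor\varphi(\lceil x\rceil)\rfloor$ and $\lfloor\psi(\lceil s\rceil)\rfloor$. It may have infinitely many steps.

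**Lemma 6** *If a point $z$ lies on the curve of $\bar R$, then $\tau z\in\Gamma$ for some $\tau\in[1,1+\epsilon]$.*

**Proof.** We have $(1+\epsilon)^{-1}R\subset\bar R\subset R$. Hence $(1+\epsilon)z$ is not covered by $R$. Take the least $\tau\ge1$ for which $\tau z$ is not covered by $R$. Either $\tau=1$, or $\tau z$ is a limit of covered points. In both cases $\tau z$ lies in $R$ or on a half-axis. ∎

We will solve the rounded problem exactly. The next two lemmas apply to any strictly feasible instance of (10) whose matrix is that of an LP over $A$, with $n'$ columns. In them, "polynomial" means polynomial in $n'$ and $\log\bar\chi_A$, counting oracle calls.

The first lemma follows the central path until a variable comes near its curve. Lemma 3 tells us which of the two oracles to call on each segment.

**Lemma 7** *In polynomial time we can find either a solution, or a feasible pair $z$ satisfying (6) with $\mu>0$ and an index $i$ such that*

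$$z_i/14\in R_i,\qquad z^\circ\le3n'z\ \text{ for every solution } z^\circ. \tag{11}$$

**Proof.** Call a feasible pair $z$ *safe* if no point $z_j/2$ is covered by $R_j$. This is a closed condition.

Suppose that $z$ is safe and $z^\circ$ is a solution. Whenever $x_j^\circ s_j^\circ>0$, we have $z_j^\circ\in R_j$, and so $x_j^\circ\le x_j/2$ or $s_j^\circ\le s_j/2$. Therefore $x^{\circ T}s^\circ\le\frac12(x^Ts^\circ+s^Tx^\circ)$. By (5),

$$x^Ts^\circ+s^Tx^\circ\le2x^Ts .$$

If $z$ also satisfies (6) with $\mu>0$, this gives $z^\circ\le3n'z$.

To obtain a safe start, use Corollary 1 to compute $z^0$ centered at $1$, and then $z$ centered at

$$\mu_0=1+5\max_j\ \varphi_j\big(x_j^0/(6n')\big)\,\psi_j\big(s_j^0/(6n')\big).$$

By (5), $z\ge z^0/(3n')$. If $z_j/2$ were in $R_j$, then $x_js_j/4$ would be at most the maximum above. This contradicts $x_js_j\ge6\mu_0/7$, so $z$ is safe.

Now follow the path of Lemma 2 from $z$. It has polynomially many segments, by Lemma 5 with $w=0$. On each segment we impose one linear test for each $j$:

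- If Lemma 3 holds for $x_j$, let $\xi>0$ be its minimum on the segment, and test whether $s_j>2\varphi_j(\xi/2)$.
- Otherwise let $\sigma>0$ be the minimum of $s_j$, and test whether $x_j>2\psi_j(\sigma/2)$.

A point that passes all the tests is safe. Stop at the first point where a test fails, or at the end of the path. The stopping point is the start or a limit of safe points, so it is safe.

If $\mu=0$ there, each $z_j$ is an uncovered point of a half-axis, and $z$ is a solution. Otherwise a test has failed, say $s_i\le2\varphi_i(\xi/2)$. Then $(\xi/2,s_i/2)\in R_i$ and $\xi\ge x_i/7$, which gives (11). ∎

The second lemma turns this contact into a lower bound on one coordinate.

**Lemma 8** *Given $z$ and $i$ as in Lemma 7, we can select in polynomial time one of the inequalities*

$$x_i^\circ>x_i/28,\qquad s_i^\circ>s_i/28$$

*that holds for every solution $z^\circ$.*

**Proof.** Let $(p,q)=z_i/14$ and $\delta=pq/10$. By (6), $\delta\ge\mu/2940$. Let $K$ be the least integer with $K^2\ge2940n'$.

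For each $j$, let $R_j'\subset R_j$ be the union of the rectangles below the points

$$\big(kx_j/K,\ \varphi_j(kx_j/K)\big),\quad\big(\psi_j(ks_j/K),\ ks_j/K\big)\qquad(k=1,\dots,3n'K).$$

Add the rectangle below $(p,q)$ to $R_i'$. Let $H_j$ be the height function of the staircase $R_j'$. For a feasible pair $z'$, with $s'=c-A^Ty'$, define

$$f(x')=c^Tx'-\sum_j\int_0^{x_j'}H_j,\qquad d(s')=b^Ty'-\sum_j\int_0^\infty(H_j-s_j')^+ .$$

Then

$$f(x')-d(s')=\sum_j\left(\int_0^{x_j'}(s_j'-H_j)^++\int_{x_j'}^\infty(H_j-s_j')^+\right)\ge0. \tag{12}$$

The first integral is the area of the part of the rectangle below $z_j'$ that lies outside $R_j'$. The second is the area of the part of $R_j'$ above and to the right of $z_j'$.

Evaluate (12) at a solution $z^\circ$. The second area is zero, because $z_j^\circ$ is uncovered. The first is zero unless $z_j^\circ\in R_j$. In that case round $x_j^\circ$ and $s_j^\circ$ down to multiples $x^-$ of $x_j/K$ and $s^-$ of $s_j/K$. By (11), $R_j'$ contains the rectangles below $(x^-,s_j^\circ)$ and $(x_j^\circ,s^-)$. So the first area is at most $x_js_j/K^2$, and

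$$f(x^\circ)-d(s^\circ)\le n'\mu/K^2\le\delta .$$

Let $f^*$ be the minimum of $f$ over the primal feasible set. By (12), $d(s^\circ)\le f^*\le f(x^\circ)$. Hence $f(x^\circ)\le f^*+\delta$ and $d(s^\circ)\ge f^*-\delta$.

Compute $f^*$, and compute the minimum $f^{**}$ under the extra constraint $x_i'\le p/2$, taking $f^{**}=\infty$ if this is infeasible. Both are LPs over $A$ of polynomial size.

If $f^{**}>f^*+\delta$, then every solution has $x_i^\circ>p/2$. Otherwise the constrained minimizer $x'$ has $f(x')-d(s^\circ)\le2\delta$ for every solution. If $s_i^\circ\le q/2$, the $i$th term of (12) at $(x',s^\circ)$ would be at least $pq/4>2\delta$. So every solution has $s_i^\circ>q/2$. ∎

**Theorem 2** *Let (1) and (2) be strictly feasible, and let $U_1,\dots,U_n$ be utilities given by oracles for $\varphi_i$ and $\psi_i$. For $0<\epsilon\le1$, one can compute a feasible pair such that*

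$$\tau_i\,(x_i,s_i)\in\Gamma_i\quad\text{for some }\tau_i\in[1,1+\epsilon]\qquad(i=1,\dots,n).$$

*The number of operations and oracle calls is polynomial in $n$, $\log\bar\chi_A$ and $\log(1/\epsilon)$.*

Equivalently, the pair solves (10) exactly for the utilities $\tau_i^{-2}U_i(\tau_ix)$.

**Proof.** Suppose first that we can round to a fixed grid at unit cost. By Lemma 6 it suffices to find a solution for the regions $\bar R_i$.

We maintain a strictly feasible instance whose solutions yield solutions of that problem. Each original index is either *open* or linearized. An open index $i$ has a window $(\alpha,\beta]\times(\alpha',\beta']$, initially the whole open quadrant. Its current region is the part of $\bar R_i$ in the window, translated by $-(\alpha,\alpha')$. The oracles for this region follow at once from those for $\bar R_i$.

*The main loop.* Apply Lemma 7, and stop if it returns a solution. Otherwise it returns $z$ and an index $i$, which is open because its region is nonempty. Apply Lemma 8, and suppose that it selects $x_i^\circ>x_i/28$. Update the window of $i$ in the order

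$$\beta\leftarrow\min(\beta,\alpha+4n'x_i),\qquad\beta'\leftarrow\min(\beta',\alpha'+4n's_i),\qquad\alpha\leftarrow\alpha+x_i/28,$$

and subtract $x_i/28$ times column $i$ from the right-hand side. If Lemma 8 selects the other inequality, we instead raise $\alpha'$ and lower $c_i$ by $s_i/28$.

If now $\beta\le\rho\alpha$ or $\beta'\le\rho\alpha'$, one side of the window meets at most two grid intervals. The region is then a staircase with at most two rectangles, and we linearize $i$. Consequently $n'\le5n$ at all times.

*The update preserves the solutions.* Consider the first case, in the coordinates used before the update. The old and new curves of $i$ coincide on the open set

$$O=\{(p,q):x_i/28<p<4n'x_i,\ q<4n's_i\}.$$

Every old solution has $z_i^\circ\in O$. Moving an old solution slightly towards an old strictly feasible pair shows that the new instance is strictly feasible. So its solution set is convex.

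The old solutions are exactly the new solutions with $z_i^\circ\in O$. They form a nonempty subset of that convex set which is both closed and relatively open. The two solution sets are therefore equal.

*The number of iterations.* Each raise of $\alpha$ is at least a fraction $1/(560n)$ of the width $\beta-\alpha$ just before it. After the first raise, $(\beta-\alpha)/\alpha\le560n$. Each later raise multiplies this ratio by at most $1-1/(560n)$, and nothing increases it.

Thus $\alpha$ is raised $O(n\log(n/\epsilon))$ times before $i$ is linearized, and the same holds for $\alpha'$. Every iteration except the last makes a raise. So there are $O(n^2\log(n/\epsilon))$ iterations, each of polynomial cost.

*The grid.* Rounding to a fixed grid is not an arithmetic operation, so we build the grid on demand. Keep a finite set whose elements have pairwise ratios at least $\rho$. To round $t>0$, insert $t$ if this keeps the property.

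If $t$ is neither present nor insertable, there is an element $r$ with, say, $r<t<\rho r$. The case $r/\rho<t<r$ is symmetric. Insert $\rho r$ if possible. Whether or not this succeeds, $t$ now lies between two elements with ratio less than $\rho^2$, and nothing can ever be inserted between them.

At any time the set extends to a grid consistent with all the answers given so far. The bounds above therefore apply, and each rounding costs polynomially many comparisons. ∎

The last result shows that the theorem does not extend to all concave functions. One quadratic term is enough to defeat it.

**Proposition 1** *Let $A=(1,-1)$, $b=0$, $c=(1,0)^T$ and $L>4$. Let $U_1(x)=-x^2/2$ on $x\ge0$, and let $U_2$ be a utility with region inside $(0,L]^2$. Suppose a deterministic algorithm always finds $x$ and $s=c-A^Ty$, with $Ax=b$, such that $\tau_i(x_i,s_i)$ lies on the graph of the superdifferential of $U_i$ for some $\tau_i\in[1,2]$. Then it makes at least $\log_2\log_4L$ oracle calls for some $U_2$.*

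**Proof.** An adversary leaves the region undecided only on a square $(l,u]^2$. Initially $l=1$ and $u=L$, and the rest of $(0,L]^2$ belongs to the region. On a call with argument $t$, let $r=\sqrt{lu}$.

- If $t\le r$, the adversary includes the part of the square outside $(r,u]^2$ and sets $l=r$.
- Otherwise it excludes the part outside $(l,r]^2$ and sets $u=r$.

The queried line misses the new square, so the answer is determined. After $k$ calls, $u/l=L^{1/2^k}$. Including the whole square and excluding it both give regions consistent with the answers.

The constraints say that $x_1=x_2$ and $s_1+s_2=1$. If $x_1=0$, then $s_1\ge0$, so $\tau_2s_2\le2$ and $\tau_2z_2$ is not on its curve. Hence $x_1>0$, $s_1=-x_1$ and $s_2=1+x_2$.

If the square is excluded, a correct output has $x_2\le l$. If it is included, a correct output has $2(1+x_2)\ge u$. One output can serve both cases only if $u\le4l$. ∎

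We have made no attempt to lower the degree of the polynomial in Theorem 2. We also do not know whether its dependence on $\bar\chi_A$ can be confined to calls to a linear programming algorithm, as in Corollary 2. The obstacle is Lemma 7, which may inspect every segment of the path.

## References

[1] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L. A. Végh, *Interior point methods are not worse than simplex.* SIAM Journal on Computing (2025); arXiv:2206.08810.

[2] D. S. Atkinson and P. M. Vaidya, *A scaling technique for finding the weighted analytic center of a polytope.* Mathematical Programming 57 (1992) 163–192.

[3] S. Chubanov, *A polynomial-time descent method for separable convex optimization problems with linear constraints.* SIAM Journal on Optimization 26 (2016) 856–889.

[4] D. Dadush, S. Huiberts, B. Natura and L. A. Végh, *A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix.* STOC 2020; arXiv:1912.06252.

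[5] D. Dadush, Z. K. Koh, B. Natura, N. Olver and L. A. Végh, *A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column.* STOC 2024.

[6] D. Dadush, B. Natura and L. A. Végh, *Revisiting Tardos's framework for linear programming: faster exact solutions using approximate solvers.* FOCS 2020; arXiv:2009.04942.

[7] D. S. Hochbaum, *Lower and upper bounds for the allocation problem and other nonlinear optimization problems.* Mathematics of Operations Research 19 (1994) 390–409.

[8] D. S. Hochbaum and J. G. Shanthikumar, *Convex separable optimization is not much harder than linear optimization.* Journal of the ACM 37 (1990) 843–862.

[9] B. Jansen, C. Roos, T. Terlaky and J.-Ph. Vial, *Primal-dual target-following algorithms for linear programming.* Annals of Operations Research 62 (1996) 197–231.

[10] F. Kelly, *Charging and rate control for elastic traffic.* European Transactions on Telecommunications 8 (1997) 33–37.

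[11] J. B. Orlin, *Improved algorithms for computing Fisher's market clearing prices.* STOC 2010.

[12] R. T. Rockafellar, *Convex Analysis.* Princeton University Press, 1970.

[13] S. A. Vavasis and Y. Ye, *A primal-dual interior point method whose running time depends only on the constraint matrix.* Mathematical Programming 74 (1996) 79–120.

[14] S. A. Vavasis and Y. Ye, *A simplification to "A primal-dual interior point method whose running time depends only on the constraint matrix".* Manuscript, October 1996.

[15] L. A. Végh, *A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives.* SIAM Journal on Computing 45 (2016) 1729–1761.

[16] Y. Ye, *A path to the Arrow–Debreu competitive market equilibrium.* Mathematical Programming 111 (2008) 315–348.

[17] *Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations.* Preprint, arXiv:2612.15390, December 2026.
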